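# HOW MANY POLICIES DO IDENTICAL AGENTS NEED? ROLES CREATED BY ENTROPY REGULARIZATION IN SAFE MULTI-AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many different action distributions, or *roles*, an optimal team must assign to indistinguishable agents in an entropy-regularized homogeneous constrained Markov game. We first show that every fully mixed product policy is optimal in some homogeneous one-state game. Consequently, one safety constraint can force all $N$ agents into different roles at every temperature. For the Lagrangian problem, in contrast, the number of roles is bounded by a function of an inverse temperature $L$ alone. With two actions we determine this function exactly: $r$ roles can be needed if and only if $L$ exceeds an explicit threshold $L_r$. The thresholds begin $2,4,8,40/3$ and grow like $2^r/r$. With arbitrary finite action sets, the worst-case number of roles is $\Theta(L^2/\log^3L)$, uniformly in the numbers of agents, states and actions. Finally, for two actions, replacing the entropy by a logarithmic barrier makes two roles sufficient at every temperature.

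## 1 INTRODUCTION

Policy sharing and entropy regularization are often used together in cooperative multi-agent reinforcement learning (MARL). Chen et al. (2022) introduced homogeneous Markov games (MGs) to justify sharing. Anonymous (n.d.) added a safety constraint and an entropy bonus, and designed a primal-dual algorithm whose consensus step drives all agents to one policy.

A shared policy treats agents in the same local state alike. Such ties occur at every state once there are more agents than local states, and an optimal team may need to break them. Without regularization, the Lagrangian problem has a deterministic solution, so tied agents with $m$ actions need at most $m$ different behaviors. One might expect an entropy bonus to lower this number, since it pulls every agent toward the uniform distribution. We show that it can raise the number without bound, and we determine how fast.

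**Contributions.**

- An explicit symmetric cost makes any prescribed fully mixed product policy optimal (Theorem 1). One constraint can therefore force $N$ roles at all temperatures simultaneously (Corollary 1).
- For two actions and every $r$, we find the exact temperature below which the Lagrangian optimum can need $r$ roles (Theorem 2). A logarithmic barrier never needs more than two (Proposition 2).
- For arbitrary action sets, we prove matching upper and lower bounds of order $L^2/\log^3L$ (Theorem 3).

**Related Work.** Sharing is known to fail in anti-coordination games such as XOR (Fu et al., 2022; Patil et al., 2026), and Christianos et al. (2021) share parameters within groups of agents. Emmons et al. (2022) study the stability of symmetric optima under asymmetric deviations. Convex exchangeable teams do have symmetric optima (Sanjari & Yüksel, 2018).

The closest result on regularization is by Forkel et al. (2025). They prove that above some game-dependent entropy coefficient, a policy gradient flow converges to a unique equivariant policy. They also note that the one-round objective becomes strictly concave at high temperature. Their model allows partial observability, which ours does not. For homogeneous MGs, our results locate the worst-case threshold and bound the number of roles throughout the range below it. We know of no earlier bound in that range.

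The closest result on counting distinct components is by Hoeffding (1956). For a sum of independent Bernoulli variables with given mean, the expectation of any function of the sum has a maximizer with at most three distinct success probabilities. Theorem 1 shows that no such principle survives the addition of entropy. Its starting point is the half-axis formula of Jozsa & Mitchison (2014, Eq. (13)), who study entropy as a function of elementary symmetric polynomials. One step of Theorem 3 compares unordered samples with one agent left out. Han & Niles-Weed (2024) study related comparisons, but the estimate needed here is proved directly.

**Notations.** Logarithms are natural unless marked otherwise. We write $\mathcal H$ for entropy, $\mathrm{KL}$ for relative entropy, $\|\cdot\|$ for the $\ell_1$ norm, and $\operatorname{osc}f=\max f-\min f$. A *profile* is a list $q=(q_1,\dots,q_n)$ of distributions on a finite set $A$. Under $\mathbb E_q$, the actions $a_i\sim q_i$ are independent. A function on $A^n$ is *symmetric* if it is invariant under permutations of its arguments.

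## 2 ROLES IN SAFE MARL

### 2.1 Homogeneous Constrained Markov Game

There are $N$ agents with a common finite local state space and a common action set $A$ of size $m\ge2$. A state is a list $s=(s_1,\dots,s_N)$ of local states. The game is *homogeneous* if, for every permutation $M$ of the agents,
$$P(Ms'|Ms,Ma)=P(s'|s,a),\quad R(Ms,Ma)=MR(s,a),\quad C(Ms,Ma)=MC(s,a).$$
Here $R$ and $C$ list the agents' rewards and costs, and $\bar R,\bar C$ denote their team averages. These are conditions (i) and (ii) in Definition 1 of Anonymous (n.d.).

Their condition (iii) asks for observations $o_i(s)$ that are permutation preserving and bijective. The first property gives $o_i(s)=o_j(s)$ whenever $s_i=s_j$. We do not impose the second. For $N\ge3$ it forces a single local state, because exchanging two other agents leaves $o_i$ unchanged. One-state games satisfy (iii) in full.

### 2.2 Problem Formulation

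Fix an initial distribution, a discount $\gamma\in[0,1)$ and a temperature $\alpha>0$. For a stationary product policy $\pi=\prod_i\pi_i$, let
$$J^r(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big[\bar R(s_t,a_t)+\alpha\mathcal H(\pi(\cdot|s_t))\big],\qquad J^c(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\bar C(s_t,a_t).$$
The safe MARL problem is
$$\max_\pi J^r(\pi)\quad\text{s.t.}\quad J^c(\pi)\le b.\tag{1}$$
Given $\lambda\ge0$, a maximizer of $J^r-\lambda J^c$ is called *Lagrangian-optimal*. This is the inner problem of the primal-dual method. Its *inverse temperature* is
$$\frac{\operatorname{osc}(\bar R-\lambda\bar C)}{\alpha(1-\gamma)}.\tag{2}$$

**Definition 1.** The *number of roles* of $\pi$ is the largest number of distinct distributions in $\{\pi_i(\cdot|s):s_i=z\}$, over local states $z$ and states $s$ that $\pi$ visits with positive probability.

A shared observation-based policy has one role. If it also receives a label from $\{1,\dots,K\}$, assigned by any state-dependent rule, it has at most $K$ roles.

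For a symmetric $f:A^n\to\mathbb R$, define the *stage objective*
$$\Phi_f(q)=\mathbb E_qf+\sum_{i=1}^n\mathcal H(q_i).$$
A profile $p$ is *stationary* if its entries are positive and, for some constants $c_i$,
$$\log p_i(x)=\mathbb E_p[f\mid a_i=x]+c_i\qquad\text{for all }i,x.\tag{3}$$
These are the logit equilibria of McKelvey & Palfrey (1995). Every maximizer is stationary by the Gibbs variational principle.

We will often *restrict* to a subset of agents by averaging $f$ over the actions of the others. Restriction preserves symmetry, stationarity and maximality, and does not increase the oscillation.

**Lemma 1.** *(a) Let $\pi$ be Lagrangian-optimal at inverse temperature at most $L$. If a set $I$ of agents share a local state at a visited state $s$, then $(\pi_i(\cdot|s))_{i\in I}$ maximizes $\Phi_f$ for some symmetric $f$ with $\operatorname{osc}f\le L$.*

*(b) Let $f:A^n\to\mathbb R$ be symmetric and nonconstant. For any $N\ge n$, $\alpha$, $\gamma$ and $\lambda$, there is a homogeneous game of inverse temperature $\operatorname{osc}f$ in which $n$ agents start in the same local state and, under every Lagrangian-optimal policy, play a maximizer of $\Phi_f$ there.*

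Appendix A contains the proof.

## 3 EVERY PROFILE IS OPTIMAL IN SOME HOMOGENEOUS GAME

Let $\phi(y)=y-1-\log y$, which is nonnegative and vanishes only at $y=1$. For a profile $q$ and an action $x$, put
$$w_{q,x}(t)=\prod_{i=1}^n\big(t+q_i(x)\big).$$
We regard a joint action $a$ as a profile of point masses. Given a profile $p$ with positive entries, define
$$C_p(a)=\sum_{x\in A}\int_0^\infty\phi\!\left(\frac{w_{a,x}(t)}{w_{p,x}(t)}\right)dt.\tag{4}$$
The term for $x$ depends only on how many agents choose $x$, and it is convex in that number. Thus $C_p$ is a symmetric congestion cost.

**Theorem 1.** *For every profile $q$,*
$$\mathbb E_qC_p-\sum_i\mathcal H(q_i)=\sum_{x\in A}\int_0^\infty\phi\!\left(\frac{w_{q,x}(t)}{w_{p,x}(t)}\right)dt.\tag{5}$$
*Hence $p$ maximizes $\Phi_{-C_p}$. A profile $q$ is a maximizer if and only if, for every $x$, the lists $(q_i(x))_i$ and $(p_i(x))_i$ agree up to order.*

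**Corollary 1.** *For all $N,m\ge2$ and $\gamma$, there is a one-state homogeneous game with costs in $[0,1]$ and a strictly feasible constraint such that, for every $\alpha>0$, every solution of (1) has $N$ roles.*

Both are proved in Appendix B. Corollary 1 shows that Theorem 1 of Anonymous (n.d.), which asserts that sharing preserves the optimum of (1), is false as stated. Its proof infers the symmetry of an optimizer from the symmetry of the problem. The corollary also rules out two natural repairs: allowing a bounded number of policies, and raising the temperature.

## 4 ROLES AT A GIVEN TEMPERATURE

**Two actions.** For $r\ge2$, define
$$L_r=\int_0^1\frac{(1+y)^r+(1-y)^r-2(1-y^2)^{\lfloor r/2\rfloor}}{2y^2}\,dy.\tag{6}$$

| $r$ | 2 | 3 | 4 | 5 | 6 | $r\to\infty$ |
|---|---|---|---|---|---|---|
| $L_r$ | $2$ | $4$ | $8$ | $40/3$ | $112/5$ | $(1+o(1))\,2^r/r$ |

**Theorem 2.** *Let $m=2$ and $r\ge2$.*

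*(a) At inverse temperature at most $L_r$, every Lagrangian-optimal policy has fewer than $r$ roles.*

*(b) For every $L>L_r$ and $N\ge r$, there is a game of inverse temperature at most $L$ in which every Lagrangian-optimal policy has at least $r$ roles.*

*The worst-case number of roles is therefore $\log_2L+\log_2\log_2L+O(1)$ as $L\to\infty$.*

The proof rests on the fact that a completely asymmetric equilibrium determines the game.

**Proposition 1.** *Let $m=2$, and let $p$ be stationary for a symmetric $f$, with pairwise distinct components. Then $f+C_p$ is constant. In particular, $p$ is the global maximizer of $\Phi_f$, uniquely up to order.*

The unbounded growth in Theorem 2 depends on the choice of regularizer.

**Proposition 2.** *Let $m=2$, and replace each agent's entropy by the barrier $\log\pi_i(0|s)+\log\pi_i(1|s)$. At every temperature, every homogeneous game has a Lagrangian-optimal policy with at most two roles.*

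These three results are proved in Appendix C.

**Arbitrary action sets.** More actions permit many more roles, but the temperature still imposes a limit.

**Theorem 3.** *There are absolute constants $c_1,c_2,L_0>0$ such that the following hold for $L\ge L_0$.*

*(a) In every homogeneous game of inverse temperature at most $L$, every Lagrangian-optimal policy has at most $c_2L^2/\log^3L$ roles.*

*(b) In some homogeneous game of inverse temperature at most $L$, every Lagrangian-optimal policy has at least $c_1L^2/\log^3L$ roles.*

Appendices D and E prove the two parts. The game for (b) is a channel access problem with a collision penalty, in which agents come to own channels that they use only rarely.

Informally, the rate arises as follows. An owner must use its channel with probability of order $\log^2L/L$, or else the team gains by sharing that channel. Such ownership costs order $\log^3L/L$ in entropy, and the team will give up at most $L$ in total.

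## 5 CONCLUSION

Entropy regularization can make identical agents specialize. Under a hard constraint, all of them may have to differ. For the Lagrangian problem, the worst-case number of roles is logarithmic in the inverse temperature with two actions, and nearly quadratic in general.

These results concern exact optima in worst-case games, and they do not quantify the value lost by using fewer roles. The lower bound in Theorem 3 uses polynomially many actions in $L$. The sharp rate for a fixed $m\ge3$ remains open.

## REFERENCES

Anonymous. Decentralized primal-dual actor-critic with entropy regularization for safe multi-agent reinforcement learning. Manuscript under double-blind review, n.d.

Dingyang Chen, Yile Li, and Qi Zhang. Communication-efficient actor-critic methods for homogeneous Markov games. In *International Conference on Learning Representations*, 2022.

Filippos Christianos, Georgios Papoudakis, Arrasy Rahman, and Stefano V. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. In *International Conference on Machine Learning*, 2021.

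Devdatt Dubhashi and Desh Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

Scott Emmons, Caspar Oesterheld, Andrew Critch, Vincent Conitzer, and Stuart Russell. For learning in symmetric teams, local optima are global Nash equilibria. In *International Conference on Machine Learning*, 2022.

Johannes Forkel, Constantin Ruhdorfer, Michael Beukman, Andreas Bulling, and Jakob Foerster. High entropy regularization leads to symmetry-equivariant policies in Dec-POMDPs. *arXiv:2511.22581*, 2025.

Wei Fu, Chao Yu, Zelai Xu, Jiaqi Yang, and Yi Wu. Revisiting some common practices in cooperative multi-agent reinforcement learning. In *International Conference on Machine Learning*, 2022.

Yanjun Han and Jonathan Niles-Weed. Approximate independence of permutation mixtures. *arXiv:2408.09341*, 2024.

Wassily Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

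Richard Jozsa and Graeme Mitchison. Symmetric polynomials in information theory: entropy and subentropy. *arXiv:1404.7694*, 2014.

Richard D. McKelvey and Thomas R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1):6–38, 1995.

Rohan Patil, Jai Malegaonkar, and Henrik I. Christensen. Randomness is sometimes necessary for coordination. *arXiv:2605.06825*, 2026.

Sina Sanjari and Serdar Yüksel. Optimal solutions to infinite-player stochastic teams and mean-field teams. *arXiv:1808.02962*, 2018.

## A PROOF OF LEMMA 1

**Part (a).** Put $G=\bar R-\lambda\bar C$. The operator
$$(\mathcal TV)(s)=\max_q\Big\{\mathbb E_q\big[G(s,a)+\gamma(PV)(s,a)\big]+\alpha\sum_i\mathcal H(q_i)\Big\}\tag{7}$$
is a monotone $\gamma$-contraction that commutes with permutations of the agents. Its fixed point $V^*$ is therefore permutation invariant, and $Q^*=G+\gamma PV^*$ satisfies $Q^*(Ms,Ma)=Q^*(s,a)$.

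Using the uniform profile for the lower bound and $\mathcal H(q_i)\le\log m$ for the upper bound,
$$\min G+\alpha N\log m\le(1-\gamma)V^*\le\max G+\alpha N\log m.$$
Hence $\operatorname{osc}Q^*\le\operatorname{osc}G/(1-\gamma)\le\alpha L$.

By telescoping, the difference between $V^*$ and the value of $\pi$ is the expected discounted sum of the amounts by which $\pi(\cdot|s_t)$ misses the maximum in (7), with $V=V^*$. So $\pi$ is optimal exactly when it attains this maximum at every visited state.

At such a state, let $f$ be the average of $Q^*(s,\cdot)/\alpha$ over the actions of agents outside $I$. Permutations of $I$ fix $s$, so $f$ is symmetric. This proves (a).

**Part (b).** Normalize $\min f=0$ and write $L=\max f$. Use the local states *on*, *off*, *win* and *lose*, and zero costs.

At a state with $n$ agents on and the rest off, evaluate $f$ at the actions of the agents that are on. Every agent receives $\alpha(1-\gamma)f$. The next state is all-win with probability $f/L$ and all-lose otherwise. The game starts at a state of this kind.

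All other states are absorbing, with reward $\alpha(1-\gamma)L$ at all-win and zero elsewhere. This game is homogeneous, (2) equals $L$, and $Q^*=\alpha f+\text{const}$ at the initial state. ∎

## B PROOFS OF THEOREM 1 AND COROLLARY 1

**Proof of Theorem 1.** The integrands in (4) and (5) are $O(1+|\log t|)$ at zero and $O(t^{-2})$ at infinity, locally uniformly in $p$. So the integrals converge, and $C_p$ is continuous in $p$.

For $y\in[0,1]$ we have the half-axis formula
$$-y\log y=\int_0^\infty\big[\log(t+y)-y\log(t+1)-(1-y)\log t\big]\,dt.\tag{8}$$
Indeed, the integrand has antiderivative $(t+y)\log(t+y)-y(t+1)\log(t+1)-(1-y)t\log t$. This equals $y\log y$ at zero and tends to zero at infinity.

By independence, $\mathbb E_qw_{a,x}=w_{q,x}$. Therefore
$$\mathbb E_q\,\phi(w_{a,x}/w_{p,x})-\phi(w_{q,x}/w_{p,x})=\log w_{q,x}-\mathbb E_q\log w_{a,x}.$$
The right side is the sum over $i$ of the integrand in (8) at $y=q_i(x)$. Integrating in $t$ and summing over $x$ gives (5).

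The right side of (5) is nonnegative. It vanishes exactly when $w_{q,x}=w_{p,x}$ for all $x$, that is, when these polynomials have the same roots with multiplicity. ∎

**Proof of Corollary 1.** Choose a positive profile $p$ such that $p_1(x),\dots,p_N(x)$ are distinct for some $x$. Take one state, zero reward, common cost $C_p$, and $b=\sum_i\mathcal H(p_i)/(1-\gamma)$. By (5), $p$ meets the constraint with equality, and every feasible $q$ satisfies
$$\sum_i\mathcal H(q_i)\le\mathbb E_qC_p\le\sum_i\mathcal H(p_i).$$
Thus $p$ is optimal for every $\alpha>0$, and every optimal $q$ makes (5) vanish. The numbers $q_i(x)$ are then distinct.

The cost is nonconstant, since otherwise the uniform profile would be the only maximizer of $\Phi_{-C_p}$. As $p$ has full support, $\min C_p<\mathbb E_pC_p$, which gives strict feasibility. Rescaling the cost and $b$ together puts the cost in $[0,1]$. ∎

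## C PROOFS OF THEOREM 2 AND PROPOSITIONS 1 AND 2

Here $A=\{0,1\}$, and we identify a distribution with its probability of action 1. For symmetric $h$, the polynomial $\mathbb E_qh$ is symmetric and affine in each $q_i$. It is therefore an affine combination of the elementary symmetric polynomials $e_1(q),\dots,e_n(q)$.

**Proof of Proposition 1.** By Theorem 1, $p$ is stationary for $-C_p$ as well as for $f$. Hence $\mathbb E_q[f+C_p]=d_0+\sum_jd_je_j(q)$ has zero gradient at $p$. The Jacobian of $(e_1,\dots,e_n)$ at $p$ has determinant $\pm\prod_{i<j}(p_i-p_j)\neq0$. So $d_1=\dots=d_n=0$, and $f+C_p$ is constant. The last assertion follows from Theorem 1. ∎

**Proof of Theorem 2.** Let $p\in(0,1)^r$. Write $C_p(k)$ for the cost when $k$ agents choose 1. Put $h=\lfloor r/2\rfloor$ and $W_k(t)=(t+1)^kt^{r-k}$, and define
$$D(p)=\tfrac12\big[C_p(0)+C_p(r)-C_p(h)-C_p(r-h)\big]\le\operatorname{osc}C_p.$$
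Since $\log W_k$ is affine in $k$, the logarithmic terms of $\phi$ cancel, leaving
$$D(p)=\int_0^\infty\frac{W_0+W_r-W_h-W_{r-h}}2\left(\frac1{\prod_i(t+p_i)}+\frac1{\prod_i(t+1-p_i)}\right)dt.$$
The first factor is positive because $W_k$ is strictly convex in $k$. By two applications of the arithmetic-geometric mean inequality, the second factor is at least
$$2\prod_i\big[(t+p_i)(t+1-p_i)\big]^{-1/2}\ge2(t+\tfrac12)^{-r}.$$
Equality holds throughout at $p^\circ=(\frac12,\dots,\frac12)$, and the last inequality is strict at every other $p$. The substitution $y=1/(2t+1)$ gives $D(p^\circ)=L_r$. Thus
$$\operatorname{osc}C_p>L_r\qquad\text{for all }p\ne p^\circ.\tag{9}$$

For (a), suppose that $r$ tied agents play pairwise distinct distributions $p_1,\dots,p_r$. Lemma 1(a) makes $p$ stationary for some symmetric $f$ with $\operatorname{osc}f\le L_r$. Proposition 1 gives $\operatorname{osc}f=\operatorname{osc}C_p$, contradicting (9).

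For (b), note that $C_{p^\circ}(k)$ is convex in $k$ and invariant under $k\mapsto r-k$. Its oscillation is therefore $C_{p^\circ}(0)-C_{p^\circ}(h)=L_r$. By continuity, some nearby $p$ with distinct components has $\operatorname{osc}C_p<L$. By Theorem 1, every maximizer of $\Phi_{-C_p}$ is a permutation of $p$. Now apply Lemma 1(b).

For the asymptotics, Taylor's theorem bounds the part of (6) over $[0,\frac12]$ by $O(r^2(3/2)^r)$. The remaining part is
$$\int_{1/2}^1\frac{(1+y)^r}{2y^2}\,dy+O(1)=(1+o(1))\frac{2^r}{r},$$
because the integral concentrates at $y=1$. Inverting this relation gives the stated number of roles. ∎

**Proof of Proposition 2.** We adapt the deformation argument of Hoeffding (1956). With the barrier in place of the entropy, (7) is still a contraction commuting with permutations. At each state its maximizers form a nonempty compact subset of $(0,1)^N$. Taking $V=V^*$, select at each state a maximizer with the largest sum of coordinates. This defines an optimal policy.

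Suppose that three tied agents have distinct probabilities $p_1,p_2,p_3$. Replace these by the roots of
$$(z-p_1)(z-p_2)(z-p_3)-tz(z-1),$$
which lie in $(0,1)$ for small $|t|$. The values of this polynomial at 0 and 1 do not depend on $t$, so the barrier is unchanged. The expectation of $Q^*$ is affine in the coefficients, hence in $t$. It is maximal at $t=0$, so it is constant. But the sum of the roots increases by $t$, contradicting the selection. ∎

## D PROOF OF THEOREM 3(a)

All estimates below are for large $L$, with absolute constants, and $\tilde O$ hides powers of $\log L$. Put
$$\tau=\tfrac14\log L,\qquad T=e^\tau=L^{1/4},\qquad n=\lceil64L^2/\tau^3\rceil,\qquad\kappa=\frac{2L}n\le\frac{\tau^3}{32L}.$$
By Lemma 1(a), it suffices to show that no symmetric $f:A^n\to[0,L]$ has a maximizer $p$ with pairwise distinct components. Suppose that one does.

**Step 1: Pruning.** Let $u$ be uniform on $A$. Comparing $p$ with $(u,\dots,u)$ gives $\sum_i\mathrm{KL}(p_i\|u)\le L$. Delete the at most $L$ agents with $\mathrm{KL}(p_i\|u)>1$.

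For a set $I$ of agents with mean distribution $\bar p_I$, let
$$\Psi(I)=\sum_{i\in I}\mathrm{KL}(p_i\|\bar p_I)=\min_\nu\sum_{i\in I}\mathrm{KL}(p_i\|\nu)\le L.$$
While the current set $I$ contains an agent with $\mathrm{KL}(p_i\|\bar p_I)>\kappa$, delete that agent. Each deletion lowers $\Psi$ by more than $\kappa$, so there are at most $n/2$ of them.

Restrict to the remaining agents and relabel them $1,\dots,r$, where $r\ge n/2-L\ge n/3$. With $\bar p$ their mean,
$$\mathrm{KL}(p_i\|\bar p)\le\kappa,\qquad\mathcal H(p_i)\ge\log m-1.\tag{10}$$

**Step 2: Private actions.** Let $B_i=\{x:p_i(x)>T\bar p(x)\}$ and $\varepsilon_i=p_i(B_i)$. All terms of
$$\mathrm{KL}(p_i\|\bar p)=\sum_x\big[p_i\log(p_i/\bar p)-p_i+\bar p\big](x)$$
are nonnegative, so $(\tau-1)\varepsilon_i\le\kappa$. Hence
$$\varepsilon_i\le\varepsilon:=\tau^2/(16L).\tag{11}$$
Let $p_i'$ be $p_i$ conditioned on the complement of $B_i$. Then $\|p_i-p_i'\|=2\varepsilon_i$ and $p_i'\le2T\bar p$. By Pinsker's inequality, any two of the distributions $p_1,p_1',\dots,p_r,p_r'$ are within distance
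$$\eta:=2\sqrt{2\kappa}+4\varepsilon=\tilde O(L^{-1/2}).$$

**Step 3: The other agents mask the remaining differences.** For vectors $v_1,\dots,v_k\in\mathbb R^A$, let $v_1*\dots*v_k$ be the signed measure on multisets obtained from their product by forgetting the order. This operation is commutative and multilinear, and $\|\mu*\mu'\|\le\|\mu\|\|\mu'\|$. Since $f$ is symmetric, it can be integrated against a signed measure $\mu$ on multisets of size $r$, and $|\langle f,\mu\rangle|\le L\|\mu\|$.

Write $\mu_S$ for the $*$-product of the $p_k$ with $k\notin S$. For functions $\varphi_k$ on $A$,
$$\Big\|\sum_{k\notin S}(\varphi_kp_k)*\mu_{S\cup\{k\}}\Big\|\le\mathbb E_p\Big|\sum_{k\notin S}\varphi_k(a_k)\Big|\le\Big|\sum_{k\notin S}\langle p_k,\varphi_k\rangle\Big|+\Big(\sum_{k\notin S}\langle p_k,\varphi_k^2\rangle\Big)^{1/2}.\tag{12}$$
The first inequality holds because forgetting the order cannot increase the norm. The second uses independence. We claim that
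$$\|(p_i'-p_j')*\mu_{\{i,j\}}\|=o(1/L)\qquad\text{uniformly in }i\ne j.\tag{13}$$

Let $\theta_d$ be the maximum of $\|(p_i-p_j)*\mu_S\|$ over $|S|=d$ and $i,j\in S$. Fix $S$ with $|S|\in\{2,3\}$ and $i,j\in S$. Set $v=p_i'-p_j'$ and $\varphi=v/(r\bar p)$. Then
$$v=\sum_{k=1}^r\varphi p_k,\qquad|\varphi|\le\frac{2T}r,\qquad\sum_{k=1}^r\langle p_k,\varphi\rangle=0,\qquad\sum_{k=1}^r\langle p_k,|\varphi|\rangle=\|v\|\le\eta.$$
Using $\mu_S=p_k*\mu_{S\cup\{k\}}$ for $k\notin S$, we decompose
$$v*\mu_S=\sum_{k\in S}(\varphi p_k)*\mu_S+p_i*\sum_{k\notin S}(\varphi p_k)*\mu_{S\cup\{k\}}+\sum_{k\notin S}(\varphi p_k)*(p_k-p_i)*\mu_{S\cup\{k\}}.$$
The first term has norm at most $6T/r$. By (12), the second has norm at most $6T/r+\sqrt{2T\eta/r}$. The third has norm at most $\eta\theta_{|S|+1}$. Thus
$$\|v*\mu_S\|\le\zeta+\eta\theta_{|S|+1},\qquad\zeta:=12T/r+\sqrt{2T\eta/r}=\tilde O(L^{-9/8}).$$
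Since $\theta_4\le\eta$, the case $|S|=3$ gives $\theta_3\le4\varepsilon+\zeta+\eta^2=\tilde O(L^{-1})$. The case $|S|=2$ then gives the bound $\zeta+\eta\theta_3=\tilde O(L^{-9/8})$, which proves (13).

**Step 4: There are no private actions.** Suppose that $\varepsilon_i>0$. Let $\nu=p_i(\cdot\mid B_i)$, $\sigma=4\varepsilon_i/\tau$ and $t=\sigma/(r-1)$. Consider the profile
$$q_i=p_i',\qquad q_j=(1-t)p_j+t\nu\quad(j\ne i).$$
We show that it improves on $p$. Below, $\operatorname{avg}_j$ is the average over $j\neq i$.

First change only $p_i$ to $p_i'$. By (3), this lowers $\Phi_f$ by exactly
$$\mathrm{KL}(p_i'\|p_i)=-\log(1-\varepsilon_i)\le2\varepsilon_i.\tag{14}$$

Next change the other components. The expectation of $f$ has second derivative at least $-2L(r-1)^2$ in $t$, because $0\le f\le L$. Its change is therefore at least
$$\sigma\Big(\operatorname{avg}_j\langle f,\nu*p_i'*\mu_{\{i,j\}}\rangle-\langle f,p_i'*\mu_{\{i\}}\rangle\Big)-L\sigma^2.\tag{15}$$
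To estimate the bracket, write
$$\operatorname{avg}_j\,p_i'*\mu_{\{i,j\}}-\mu_{\{i\}}=\operatorname{avg}_j(p_i'-p_j')*\mu_{\{i,j\}}+\operatorname{avg}_j(p_j'-p_j)*\mu_{\{i,j\}}.$$
The first term has norm $o(1/L)$ by (13). For the second, apply (12) with $S=\{i\}$ and the centered functions $\varphi_j=(p_j'/p_j-1)/(r-1)$. Its norm is at most $\sqrt{2\varepsilon/(r-1)}=o(1/L)$. By (3) and Gibbs' inequality, the bracket in (15) thus equals
$$\langle\nu-p_i',\log p_i\rangle+o(1)\ge\langle\nu,\log p_i\rangle+\mathcal H(p_i')-o(1).\tag{16}$$
Moreover, $\mathcal H(p_i)\le(1-\varepsilon_i)\mathcal H(p_i')+\varepsilon_i\log m+\log2$. With (10), this gives $\mathcal H(p_i')\ge\log m-4$.

For the entropy of the other agents, Gibbs' inequality gives
$$\mathcal H(q_j)\ge(1-t)\mathcal H(p_j)-t\langle\nu,\log q_j\rangle.$$
On $B_i$ we have $\operatorname{avg}_jq_j\le2\bar p+t\nu\le(2/T+t/\varepsilon_i)p_i\le3p_i/T$. By Jensen's inequality,
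$$\sum_{j\ne i}\big[\mathcal H(q_j)-\mathcal H(p_j)\big]\ge\sigma\big(\tau-\log3-\log m-\langle\nu,\log p_i\rangle\big).\tag{17}$$
Combining (14)–(17) and then using (11),
$$\Phi_f(q)-\Phi_f(p)\ge\sigma(\tau-6)-L\sigma^2-2\varepsilon_i\ge\varepsilon_i(1-24/\tau)>0.$$
This contradicts maximality. Hence $p_i'=p_i$ for every $i$.

**Step 5: Orthogonality.** Subtracting two instances of (3) gives
$$\log\frac{p_i(x)}{p_j(x)}=\langle f,\delta_x*(p_j-p_i)*\mu_{\{i,j\}}\rangle+c_i-c_j,\tag{18}$$
where $\delta_x$ is the point mass at $x$. By (13) and Step 4, the first term is $o(1)$ uniformly in $x$. Both distributions have total mass one, so $c_i-c_j=o(1)$ as well. In particular, $p_i\le2p_j$ for all $i,j$.

For $i<j$, define
$$\xi_{ij}=\Big(\frac{p_j(a_i)}{p_i(a_i)}-1\Big)\Big(\frac{p_i(a_j)}{p_j(a_j)}-1\Big),\qquad J_{ij}=\Big\langle p_i-p_j,\log\frac{p_i}{p_j}\Big\rangle.$$
We have $J_{ij}>0$ because $p_i\ne p_j$. Pairing (18) with $p_i-p_j$ gives $\mathbb E_p[f\xi_{ij}]=J_{ij}$.

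Since $(y-z)\log(y/z)\ge(y-z)^2/\max(y,z)$, each factor of $\xi_{ij}$ has second moment at most $2J_{ij}$. Hence $\mathbb E_p\xi_{ij}^2\le4J_{ij}^2$. Each factor is also centered, so the $\xi_{ij}$ are pairwise orthogonal. Bessel's inequality yields
$$\frac14\binom r2\le\sum_{i<j}\frac{(\mathbb E_p[f\xi_{ij}])^2}{\mathbb E_p\xi_{ij}^2}\le\mathbb E_pf^2\le L^2.$$
Thus $r=O(L)$, contradicting $r\ge n/3$. ∎

## E PROOF OF THEOREM 3(b)

**The game.** Let $n$ be large, and put
$$\ell=\log n,\qquad\epsilon=\sqrt{\ell/n},\qquad k=n\epsilon,\qquad\beta=\log(n^2\epsilon).$$
Then $k\epsilon=\ell$ and $0<\beta<2\ell$. There are $n$ agents, and the action set consists of $n$ *channels* and $n^2$ *idle* actions. Let $Z$ count the agents that choose a channel. A *collision* occurs if two agents choose the same channel. Define
$$f=\beta\min(Z,2k)-216\,k\ell\cdot\mathbb I\{\text{collision}\},\qquad\text{so that}\quad\operatorname{osc}f\le220\sqrt n\,\ell^{3/2}.$$
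We show that every maximizer of $\Phi_f$ has at least $n/96$ distinct components. The theorem then follows from Lemma 1(b), by taking the largest $n$ with $220\sqrt n\,\ell^{3/2}\le L$.

**A benchmark.** Write $\tilde\Phi=\Phi_f-n\log n^2$, and let $z_i$ be the probability that agent $i$ chooses a channel. Define
$$g(y)=y+y\log(\epsilon/y),\qquad\omega(z)=z+(1-z)\log(1-z)\in[z^2/2,\,z^2].$$
Separating the channels from the idle actions in $\mathcal H(q_i)$ gives
$$\beta\,\mathbb E_qZ+\sum_i\mathcal H(q_i)-n\log n^2\le\sum_{\text{channels }x}\ \sum_ig(q_i(x))-\sum_i\omega(z_i),\tag{19}$$
with equality when each agent spreads its idle mass uniformly.

Let agent $i$ choose channel $i$ with probability $\epsilon$ and otherwise idle uniformly. There are no collisions, and $\mathbb E(Z-2k)_+\le\mathbb E(Z-k)^2/(4k)\le1/4$. So every maximizer $q$ satisfies
$$\tilde\Phi(q)\ge k-n\epsilon^2-\beta/4\ge k-2\ell>0.\tag{20}$$

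**Separating the channels.** Fix a maximizer $q$. Let $n_x$ be the number of agents on channel $x$, and let $\rho_x=\mathbb P(n_x\ge2)$. When balls are placed in bins independently, with possibly different distributions, the occupancy numbers are negatively associated (Dubhashi & Ranjan, 1998). In particular, $\mathbb P(n_x\le1\text{ for all channels }x)\le\prod_x\mathbb P(n_x\le1)$. Hence
$$\mathbb P(\text{collision})\ge1-e^{-\sum_x\rho_x}\ge\tfrac12\min\Big(1,\sum_x\rho_x\Big).$$
If $\sum_x\rho_x\ge1$, then $\tilde\Phi(q)\le4k\ell+n\log(1+1/n)-108k\ell<0$, contradicting (20). So $\sum_x\rho_x<1$, and (19) gives
$$\tilde\Phi(q)\le\sum_xU_x-\frac12\sum_iz_i^2,\qquad U_x:=\sum_ig(q_i(x))-108\,k\ell\rho_x.\tag{21}$$

**One channel.** Say that agent $i$ *owns* channel $x$ if $q_i(x)\ge\epsilon/2$ and $q_i(x)>q_j(x)$ for all $j\ne i$. We claim that
$$U_x\le\epsilon+\epsilon/n\ \text{ always},\qquad U_x\le0.85\,\epsilon+\epsilon/n\ \text{ if $x$ has no owner}.\tag{22}$$

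Sort the numbers $q_i(x)$ as $y_1\ge y_2\ge\cdots$, and put $\sigma=\sum_iy_i$ and $\sigma'=\sigma-y_1$. The odd-indexed terms sum to at least $\sigma/2$, and the even-indexed terms to at least $\sigma'/2$. A collision occurs if both groups use the channel, so
$$\rho_x\ge(1-e^{-\sigma/2})(1-e^{-\sigma'/2})\ge\tfrac19\min(\sigma,1)\min(\sigma',1).$$
Maximizing over $y$ shows that $g(y)\le\epsilon$ and $g(y)\le2\ell y+\epsilon/n^2$. There are three cases.

- If $\sigma'\ge1$, then $U_x\le k-12k\ell<0$.
- If $\sigma\le\epsilon/(4\ell)$, then $U_x\le\epsilon/2+\epsilon/n$.
- Otherwise $108k\ell\rho_x\ge3k\epsilon\sigma'=3\ell\sigma'$, and hence $U_x\le g(y_1)-\ell\sigma'+\epsilon/n$.

This proves the first bound in (22), and the second bound in the first two cases. In the third case, suppose that $x$ has no owner. If $y_1<\epsilon/2$, then $g(y_1)\le g(\epsilon/2)<0.85\epsilon$. Otherwise $y_2=y_1\ge\epsilon/2$, and $g(y_1)-\ell\sigma'\le\epsilon-\ell\epsilon/2\le0$. This proves (22).

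**Counting owners.** Let $n_0$ be the number of channels without an owner. By (20)–(22),
$$0.15\,\epsilon n_0+\frac12\sum_iz_i^2\le2\ell+\epsilon\le3\ell.$$
Hence $n_0\le20k\le n/2$ and $\sum_iz_i^2\le6n\epsilon^2$.

Let $O$ be the set of agents that own a channel. At least $n/2$ channels are owned, so $\sum_{i\in O}z_i\ge n\epsilon/4$. By the Cauchy–Schwarz inequality,
$$|O|\ge\frac{(n\epsilon/4)^2}{6n\epsilon^2}=\frac n{96}.$$
An owner gives its channel strictly more probability than any other agent does. The agents in $O$ therefore have pairwise distinct distributions. ∎
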